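\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mgr}{\mu_{1,n,MGR}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of a corrected limit theorem\\ for marginal generalized raking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized raking adjusts inverse probability weights so that the complete cases reproduce totals known for the whole cohort. \citet{williamson2026} recently adapted it to treatment-specific means, under the name marginal generalized raking. Their main theorem states that, if one model in each of two pairs is correct, the estimator is asymptotically equivalent to an augmented inverse probability weighted estimator and has the parametric efficient influence function. That statement is false as printed. We give four counterexamples, in one of which every working model is correct. We also prove a corrected theorem, which provides multiple robustness, asymptotic linearity, equivalence to augmented weighting, and efficiency in the nonparametric model. The proof uses the calibration equation and one first-order Taylor expansion. It needs neither a second-order remainder calculation nor empirical process theory.
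\end{abstract}

\section{Introduction}\label{sec:intro}

Many biomedical studies aim to estimate a marginal treatment effect when some variables are recorded for only part of the cohort. Inverse probability of coarsening weighting (IPCW) corrects for the selection of complete cases. Augmented IPCW \citep[AIPCW;][]{robins1994} also draws on the incomplete ones. Generalized raking \citep{deville1992,deville1993} uses the same information by calibrating the weights, and for regression coefficients its relation to AIPCW is well understood \citep{breslow2009,lumley2011}. For marginal estimands in two-phase studies, efficient estimators have been developed by \citet{rose2011}, \citet{hejazi2021} and \citet{qiu2026}; the usual analysis combines an exact second-order remainder with control of an empirical process term. \citet{evans2020} treat missing confounders with parametric working models.

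\citet{williamson2026}, henceforth WZLSS, proposed \textit{marginal generalized raking} (MGR), which averages an augmented inverse probability of treatment weighted (AIPTW) pseudo-outcome with raked weights. Their Theorem~1 describes its limiting behavior. Their argument compares MGR with an AIPCW-AIPTW estimator and then computes the second-order remainder of the latter.

In this article, we show that the theorem cannot be proved as printed: under its hypotheses, the claimed equivalence, influence function, efficiency and consistency can each fail. What we prove instead is a corrected version, by a shorter argument. Calibration makes the estimator exactly equal to a sample mean indexed by a finite-dimensional parameter. We expand that mean once in the parameter, and each conclusion then follows by conditioning.

The ingredients are known. That calibration cancels an augmentation term goes back to \citet{deville1992}. It underlies the robustness results of \citet{chan2014} and \citet{zhao2017}, and WZLSS use it too. That a doubly robust estimating function has a mean-zero nuisance gradient at the truth is also standard \citep{robins2001,vermeulen2015}, as is the change in its influence function under misspecification \citep{shooksa2025}. Our contributions are the counterexamples, the corrected statement, and the use of these ideas to obtain all of its parts from a single expansion.

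Section~\ref{sec:raking} defines the estimator and states the printed and corrected theorems. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusions} concludes. The proof of the corrected theorem is in the Supplementary Material.

\section{Generalized raking for a treatment-specific mean}\label{sec:raking}

\subsection{Data structure and notation}

The ideal data $D$ contain confounders $L$, a binary exposure $X$, an outcome $Y$, and possibly auxiliary variables. A subvector $V$ of $D$ is always seen, and $R\in\{0,1\}$ indicates whether all of $D$ is seen. We observe $n$ independent copies of $O=(V,R,RD)$, with missingness at random: $R\indep D\mid V$. Suppressing arguments, write
\[
\pi=P(R=1\mid V),\qquad g=P(X=1\mid L)>0,\qquad Q=E(Y\mid X=1,L).
\]
A subscript $n$ marks an estimate, and $\Pn$ denotes the sample average.

\subsection{Target estimand}

The target is $\mu_1=E(Q)$. Its ideal-data efficient influence function (EIF) in the nonparametric model is
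\[
\phi_{NP}=Q+X(Y-Q)/g-\mu_1,
\]
which we take to have finite variance. WZLSS also consider its projection onto the score $S_\beta$ of a parametric model with information $I_\beta$, namely $\phi_P=E(\phi_{NP}S_\beta^\top)I_\beta^{-1}S_\beta$. The observed-data versions are
\begin{equation}\label{eq:obs}
\phi_{obs,j}=\frac{R}{\pi}\,\phi_j+\Big(1-\frac{R}{\pi}\Big)E(\phi_j\mid V),\qquad j\in\{NP,P\}.
\end{equation}
Like WZLSS, we take the efficiency bound from the literature. When $\pi$ is bounded away from zero, the map in \eqref{eq:obs} sends ideal-data gradients of $\mu_1$ to observed-data gradients. If the law of $D$ is unrestricted, $\phi_{obs,NP}$ is the observed-data EIF, and an estimator with this influence function is regular and efficient (\citealp{robins1994}; \citealp[Chapter~25]{vandervaart1998}; see also \citealp[Section~2.2]{qiu2026}). These facts enter only when we call an estimator efficient or inefficient.

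\subsection{Marginal generalized raking}

Start with a fitted missing-data model $\pi_{n,IPCW}$ and a vector $H_n(V)$ of raking variables. Raking finds the weights $w_n=1/\pi_{n,MGR}$ nearest to $1/\pi_{n,IPCW}$ that satisfy
\begin{equation}\label{eq:cal}
\Pn\{(1-Rw_n)H_n\}=0.
\end{equation}
Nearness is measured by summing $d(a,a_0)=a_0G(a/a_0)$ over the complete cases, with $G$ strictly convex. The Lagrange conditions give
\begin{equation}\label{eq:weights}
w_n=F(\lambda_n^\top H_n)/\pi_{n,IPCW},\qquad F=(G')^{-1},
\end{equation}
for a multiplier $\lambda_n$ \citep{deville1993}. As usual, $F$ is continuously differentiable, $F'>0$ and $F(0)=F'(0)=1$. The Poisson deviance gives $F=\exp$.

Given fits $Q_n$ and $g_n$, which may themselves use these weights, the MGR estimator is
\[
\mgr=\Pn(Rw_nm_n),\qquad m_n=Q_n+X(Y-Q_n)/g_n.
\]
The AIPCW-AIPTW estimator with weights $w(V)$ and augmentation $e(V)$ is
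\[
T_n(w,e)=\Pn\{Rw\,m_n+(1-Rw)e\}.
\]
WZLSS rake on an estimator $H_n=\eta_n$ of $\eta=E(\phi_P\mid V)$. Their assumptions are:
\begin{itemize}
\item[(A1)] \textit{(positivity)} $\pi>\epsilon$ for a constant $\epsilon>0$;
\item[(B1)] \textit{(outcome regression)} $Q_n\to_P Q$;
\item[(B2)] \textit{(propensity score)} $g_n\to_P g$;
\item[(B3)] \textit{(calibrated missing-data model)} $w_n\to_P 1/\pi$;
\item[(B4)] \textit{(raking variable)} $\eta_n\to_P\eta$.
\end{itemize}
Their Theorem~1 asserts that (A1), one of (B1) and (B2), and one of (B3) and (B4) imply
\begin{align}
\mgr&=T_n(1/\pi_{n,IPCW},\eta_n)+o_P(n^{-1/2}),\label{eq:claim1}\\
\mgr-\mu_1&=\Pn\phi_{obs,P}+o_P(n^{-1/2}),\label{eq:claim2}
\end{align}
and that the estimator is efficient when all five assumptions hold.

\subsection{The corrected theorem}

The proof in WZLSS appeals to the $n^{-1/2}$ rate of parametric fits but lists no regularity conditions, so we spell them out. Let the finite-dimensional vector $\theta$ collect the coefficients of all working models and the multiplier $\lambda$. Thus $(w_n,H_n,g_n,Q_n,m_n)$ is the value of $(w_\theta,H_\theta,g_\theta,Q_\theta,m_\theta)$ at an estimate $\theta_n$. A dot denotes the derivative in $\theta$, and a subscript $*$ denotes evaluation at the limit $\theta_*$ in the following condition.
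\begin{itemize}
\item[(C1)] \textit{(parametric rate)} Equation \eqref{eq:cal} holds with probability tending to one, and $\theta_n-\theta_*=O_P(n^{-1/2})$ for some $\theta_*$ at which $m_*$ and $H_*$ are square integrable.
\end{itemize}
Lemma~\ref{lem:multiplier} derives the part of (C1) that concerns the raking step.

Let $c$ be a population least squares coefficient of $m_*$ on $H_*$, so that $E\{H_*(m_*-c^\top H_*)\}=0$. Put $e_\theta=c^\top H_\theta$ and $e_n=c^\top H_n$, and define
\[
\psi_\theta=Rw_\theta m_\theta+(1-Rw_\theta)e_\theta .
\]
The product rule gives
\begin{equation}\label{eq:grad}
\dot\psi_\theta=R(m_\theta-e_\theta)\dot w_\theta+(1-Rw_\theta)\dot e_\theta+Rw_\theta\dot m_\theta .
\end{equation}
We need a smoothness condition and a replacement for (B4):
\begin{itemize}
\item[(C2)] \textit{(smoothness)} On a ball around $\theta_*$, the functions $w_\theta$, $H_\theta$, $1/g_\theta$ and $Q_\theta$ are continuously differentiable in $\theta$, and each term of \eqref{eq:grad} is dominated by an integrable function. Also, $E\psi_*^2<\infty$.
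\item[(B4$'$)] \textit{(span of the raking variables)} $E(m_*\mid V)$ is a linear combination of the entries of $H_*$; equivalently, $e_*=E(m_*\mid V)$.
\end{itemize}
Under (C1) and (C2), assumptions (B1)--(B3) read $Q_*=Q$, $g_*=g$ and $w_*=1/\pi$. Assumption (B4$'$) holds, with $c=1$, if $H_n$ consistently estimates $E(m_*\mid V)$. It also holds if one rakes on a centered version of that estimate together with a constant. The remainder formula in the supplement of WZLSS likewise involves the regression of the uncentered pseudo-outcome on $V$, not $\eta$.

\begin{theorem}\label{thm:main}
Assume (A1), (C1), (C2), one of (B1) and (B2), and one of (B3) and (B4$\,'$). Let $\Gamma=E\dot\psi_*$.
\begin{itemize}
\item[(a)] \textup{(Multiple robustness and asymptotic linearity.)} We have $E\psi_*=\mu_1$ and
\begin{equation}\label{eq:expansion}
\mgr=\Pn\psi_*+\Gamma(\theta_n-\theta_*)+o_P(n^{-1/2}).
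\end{equation}
Hence $\mgr-\mu_1=O_P(n^{-1/2})$. If $\theta_n$ is asymptotically linear with influence function $\xi$, then $\mgr$ is asymptotically linear with influence function $\psi_*-\mu_1+\Gamma\xi$.
\item[(b)] \textup{(Efficiency.)} If (B1), (B2), (B3) and (B4$\,'$) all hold, then $\Gamma=0$ and
\[
\mgr-\mu_1=\Pn\phi_{obs,NP}+o_P(n^{-1/2}).
\]
Thus $\mgr$ is efficient in the model that leaves the law of $D$ unrestricted.
\item[(c)] \textup{(Equivalence.)} Whenever \eqref{eq:cal} holds, $\mgr=T_n(w_n,e_n)$ exactly. If (B3) holds and $\lambda_*=0$, then also
\[
\mgr=T_n(1/\pi_{n,IPCW},e_n)+o_P(n^{-1/2}).
\]
\end{itemize}
\end{theorem}

The extra condition in (c) is met when the initial missing-data model is correct (Lemma~\ref{lem:multiplier}). In the setting of (b), the printed expansion \eqref{eq:claim2} holds if and only if $\phi_P=\phi_{NP}$ almost surely. This is because an influence function is unique and $E(\phi_{obs,j}\mid D)=\phi_j$. Replacing $X$ by $1-X$ gives the theorem for the mean under no exposure, and the delta method extends it to the average treatment effect and the relative risk.

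\section{Counterexamples}\label{sec:examples}

Theorem~\ref{thm:main} departs from the printed statement in its influence function, its comparison estimator, and assumption (B4$'$). The examples below show that a change is needed in each place. All four satisfy the printed hypotheses. They also satisfy (C1) and (C2), as we check in Section~\ref{sec:check}.

\subsection{Data-generating scenario}

Let $L$ be uniform on $\{-1,1\}$, let $g=1/2+L/4$, and let $Y=\mu_1+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(X,L)$. The confounder is sometimes missing, so $V=(X,Y)$. The outcome model is the normal linear regression on $Z=(1,X,L)^\top$, which is correct. We use $F=\exp$ and the intercept-only fit $\pi_{n,IPCW}=\bar R=\Pn R$.

Here $\phi_{NP}=X\varepsilon/g$ and $S_\beta=Z\varepsilon$. So $\phi_P$ is $\varepsilon$ times the projection of $X/g$ onto the span of $Z$. Put $U=L-E(L\mid X)=L-X+1/2$. Then $E(X/g\mid X)=2X$, $E(U^2)=3/4$ and $E(UX/g)=-1/2$, which give
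\[
\phi_P=\big(2X-\tfrac23U\big)\varepsilon,\qquad \eta=E(\phi_P\mid V)=E(\phi_{NP}\mid V)=2X\varepsilon .
\]
It therefore does not matter which EIF defines the raking variable. Nor does it matter whether $\beta$ includes parameters for the error variance or the law of $(X,L)$, since those scores are orthogonal to $Z\varepsilon$ and to $\phi_{NP}$.

The second moments are $E\eta^2=2$, $E\phi_P^2=7/3$ and $E\phi_{NP}^2=E(1/g)=8/3$. When $\pi=1/2$ we have $\phi_{obs,j}=\eta+2R(\phi_j-\eta)$, whose variance is $2E\phi_j^2-E\eta^2$. Hence
\begin{equation}\label{eq:variances}
\operatorname{var}(\phi_{obs,P})=8/3,\qquad \operatorname{var}(\phi_{obs,NP})=10/3 .
\end{equation}

\subsection{Results with correctly specified models}

\begin{example}[the parametric EIF is not attained]\label{ex:correct}
Take $\mu_1=0$, $\pi=1/2$ and $\eta_n=\eta$. Following Algorithm~2 of WZLSS, use the calibrated weights to fit $Q_n$ by least squares on $Z$ and $g_n$ by logistic regression on $(1,L)$. Then (A1), (B1)--(B4) and (B4$'$) all hold. By Theorem~\ref{thm:main}(b) and \eqref{eq:variances}, the asymptotic variance of $\mgr$ is $10/3$, whereas \eqref{eq:claim2} would make it $8/3$.

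The estimator is also inefficient in the linear model. Indeed, $\phi_P$ is the influence function of the ideal-data least squares plug-in estimator. So $\phi_{obs,P}$ is a gradient in that model, and the efficiency bound is at most $8/3$.
\end{example}

The discrepancy arises because the supplement of WZLSS linearizes with $\phi_{NP}$, while their theorem is stated for $\phi_P$.

\subsection{Results with misspecified models}

\begin{example}[no single influence function works]\label{ex:propensity}
Change Example~\ref{ex:correct} by omitting $L$ from the propensity model, so that $g_*=1/2$ and only (B2) fails. Now $m_*=e_*=\psi_*=\eta$, and the first two terms of \eqref{eq:grad} vanish at $\theta_*$. The third has mean zero in the propensity coordinate. In the outcome coefficients its mean is $E\{(1-2X)(1,1,L)\}=(0,0,-1/2)$. Writing $\beta_{L,n}$ for the fitted coefficient of $L$, we obtain from \eqref{eq:expansion}
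\[
\mgr=\Pn\eta-\tfrac12\beta_{L,n}+o_P(n^{-1/2}).
\]
Since $U$ is in the span of $Z$, the normal equations give $\Pn(Rw_nUZ^\top)\beta_n=\Pn(Rw_nU\varepsilon)$. The left side is $\tfrac34\beta_{L,n}+o_P(n^{-1/2})$, because $\beta_n=O_P(n^{-1/2})$. By Lemma~\ref{lem:taylor} and $E(U\mid R,V)=0$, the right side is $\Pn(2RU\varepsilon)+o_P(n^{-1/2})$.

The influence function is therefore $\eta-\tfrac43RU\varepsilon$, with variance $8/3$. It is neither $\phi_{obs,NP}$ nor $\psi_*-\mu_1$, so $\Gamma$ cannot be dropped from \eqref{eq:expansion}. Examples~\ref{ex:correct} and~\ref{ex:propensity} have the same data distribution and outcome model but different influence functions. Hence \eqref{eq:claim2} cannot be repaired by substituting another EIF.
\end{example}

This example locates a second gap in the printed proof. Its remainder is a sum of products of two errors. When one error is of order $n^{-1/2}$ and the other does not vanish, their product need not be $o_P(n^{-1/2})$.

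\begin{example}[the augmentation must be rescaled]\label{ex:scale}
Change Example~\ref{ex:correct} by taking $\eta_n=2\eta$, so that only (B4) fails. The constraint \eqref{eq:cal} is unchanged, and so is $\mgr$. By Theorem~\ref{thm:main}(c), it equals $T_n(1/\bar R,\eta)+o_P(n^{-1/2})$. However,
\[
\sqrt n\,\{T_n(1/\bar R,2\eta)-T_n(1/\bar R,\eta)\}=\sqrt n\,\Pn\{(1-2R)\eta\}+o_P(1)\to_d N(0,2).
\]
Thus \eqref{eq:claim1} fails.
\end{example}

Examples~\ref{ex:correct}--\ref{ex:scale} remain valid if a constant is added to the raking variables.

\begin{example}[(B4) does not ensure consistency]\label{ex:bias}
Let $\mu_1$ be arbitrary and let $\pi=1/2+X\sign(\varepsilon)/4$, so that $\bar R\to_P1/2$. Use the true $Q$, $g$ and $\eta$, so that (B1), (B2) and (B4) hold. The function $K(\lambda)=E\{2\pi\exp(\lambda\eta)\}$ tends to infinity as $|\lambda|\to\infty$, and it has $K(0)=1$ and $K'(0)=E(X|\varepsilon|)>0$. It therefore has a minimizer $\lambda_*\neq0$, with $K(\lambda_*)<1$ and $K'(\lambda_*)=0=E\eta$. By Lemmas~\ref{lem:taylor} and~\ref{lem:multiplier},
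\[
\mgr\to_P E\{2\pi\exp(\lambda_*\eta)(\mu_1+\eta)\}=K(\lambda_*)\mu_1 .
\]
The estimator is inconsistent whenever $\mu_1\ne0$.

If $\mu_1=0$, then (B4$'$) holds with $e_n=\eta$. In that case \eqref{eq:cal}, Lemma~\ref{lem:taylor} and $E(m_*-\eta\mid R,V)=0$ give
\[
\mgr-T_n(1/\bar R,\eta)=\Pn\big[2R\{\exp(\lambda_*\eta)-1\}(m_*-\eta)\big]+o_P(n^{-1/2}).
\]
The summand has mean zero and positive variance. So (B4$'$) alone does not give the second conclusion of Theorem~\ref{thm:main}(c).
\end{example}

\section{Conclusions}\label{sec:conclusions}

With parametric working models, the large-sample theory of MGR reduces to computing the mean of $\psi_*$ and the mean of its derivative. The first gives multiple robustness. The second gives efficiency and the comparison with AIPCW.

The corrections have three practical consequences. A centered raking variable should be accompanied by a constant. The relevant efficiency bound is the nonparametric one, even when every fit is parametric. Finally, standard errors should include the term $\Gamma\xi$ when a model may be wrong, for instance through the sandwich estimator \citep{shooksa2025} that WZLSS mention as an option. Their simulations agree with this last point: with a misspecified outcome model (Scenario~4b, $n=8000$), nominal 95\% MGR intervals for the average treatment effect had 78\% coverage.

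\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Theorem~\ref{thm:main}}

We begin with the usual Taylor expansion of a sample mean.

\begin{lemma}\label{lem:taylor}
Let $f_\theta(O)$ be continuously differentiable in $\theta$ on a ball around $\theta_*$, with derivative dominated there by an integrable function. For every $M$, uniformly over $|\theta-\theta_*|\le Mn^{-1/2}$,
\[
\Pn f_\theta=\Pn f_*+(E\dot f_*)(\theta-\theta_*)+o_P(n^{-1/2}).
\]
In particular, the expansion holds at any $\theta_n=\theta_*+O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\Delta_\delta=\sup_{|\theta-\theta_*|\le\delta}|\dot f_\theta-\dot f_*|$, and integrate $\dot f$ along the segment from $\theta_*$ to $\theta$. Once $Mn^{-1/2}\le\delta$, the error is at most $Mn^{-1/2}(\Pn\Delta_\delta+|\Pn\dot f_*-E\dot f_*|)$. The factor in parentheses tends to $E\Delta_\delta$ by the law of large numbers, and $E\Delta_\delta\to0$ as $\delta\to0$ by dominated convergence.
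\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying \eqref{eq:cal} by $c^\top$ gives $\Pn\{(1-Rw_n)e_n\}=0$. Therefore
\[
\mgr=T_n(w_n,e_n)=\Pn\psi_{\theta_n},
\]
and Lemma~\ref{lem:taylor} yields \eqref{eq:expansion}. Missingness at random gives the two implications
\begin{equation}\label{eq:zero}
\text{(B3)}\ \Rightarrow\ E(1-Rw_*\mid D)=0,\qquad
\text{(B4$'$)}\ \Rightarrow\ E(m_*-e_*\mid R,V)=0. \tag{S1}
\end{equation}

(a) By the definitions of $\psi_*$ and $m_*$,
\[
\psi_*-m_*=(Rw_*-1)(m_*-e_*),\qquad E(m_*\mid L)-Q=(g/g_*-1)(Q-Q_*).
\]
The first product has mean zero under either half of \eqref{eq:zero}. The second is zero under (B1) or (B2). Hence $E\psi_*=Em_*=\mu_1$. The rest of (a) follows from \eqref{eq:expansion} and the central limit theorem.

(b) By \eqref{eq:zero}, the first two terms of \eqref{eq:grad} have mean zero at $\theta_*$, and the third has the same mean as
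\[
\dot m_*=(1-X/g)\,\dot Q_*-X(Y-Q)\,\dot g_*/g^2 .
\]
Both terms here have conditional mean zero given $L$, so $\Gamma=0$. Also, $w_*=1/\pi$, $m_*=\mu_1+\phi_{NP}$ and $e_*=\mu_1+E(\phi_{NP}\mid V)$, so $\psi_*=\mu_1+\phi_{obs,NP}$.

(c) The coordinate $\lambda$ enters $\psi_\theta$ only through $w_\theta$. Under (B3) with $\lambda_*=0$, equation \eqref{eq:weights} gives $\partial w_\theta/\partial\lambda=H_*^\top/\pi$ at $\theta_*$. The $\lambda$-block of $\Gamma$ is then $E\{(m_*-e_*)H_*^\top\}$, which is zero by the choice of $c$. By Lemma~\ref{lem:taylor}, replacing $\lambda_n$ by $0$ in $\theta_n$ changes $\Pn\psi_{\theta_n}$ by $o_P(n^{-1/2})$. The result of that replacement is $T_n(1/\pi_{n,IPCW},e_n)$.
\end{proof}

\section{Checking the regularity conditions}

\subsection{The raking multiplier}

The next lemma is not used in the proof above. It shows that calibration inherits the parametric rate from the fits that precede it. The convexity argument is a standard one \citep{hjort1993}; see \citet{saegusa2013} for related results on calibration in two-phase samples.

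Let $\tau$ index the initial missing-data model $\pi_\tau>0$ and the raking variables $H_\tau$. Put
\[
f_{\tau,\lambda}=\{RF(\lambda^\top H_\tau)/\pi_\tau-1\}H_\tau .
\]
If $\Pn f_{\tau_n,\lambda_n}=0$, then the weights \eqref{eq:weights} satisfy both \eqref{eq:cal} and the Lagrange conditions. By strict convexity of $G$, they are the raking weights.

\begin{lemma}\label{lem:multiplier}
Suppose that (A1) holds, $\tau_n-\tau_*=O_P(n^{-1/2})$, and $E(H_*H_*^\top)$ is nonsingular. Suppose that for some $\lambda_*$, the function $f_{\tau_*,\lambda_*}$ has mean zero and finite variance, and $f$ satisfies the hypothesis of Lemma~\ref{lem:taylor} at $(\tau_*,\lambda_*)$. Then, with probability tending to one, $\Pn f_{\tau_n,\lambda}=0$ has a root $\lambda_n$, with $\lambda_n-\lambda_*=O_P(n^{-1/2})$. This root is asymptotically linear if $\tau_n$ is. If $\pi_{\tau_*}=\pi$, the mean-zero condition holds with $\lambda_*=0$, and (B3) follows.
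\end{lemma}

\begin{proof}
The matrix $J=E\{(\pi/\pi_{\tau_*})F'(\lambda_*^\top H_*)H_*H_*^\top\}$ is positive definite. By Lemma~\ref{lem:taylor} and the central limit theorem, $B_n=\sqrt n\,\Pn f_{\tau_n,\lambda_*}$ is $O_P(1)$, and
\[
\sqrt n\,\Pn f_{\tau_n,\lambda_*+t/\sqrt n}=B_n+Jt+o_P(1)
\]
uniformly over $|t|\le M$. Since $F$ is increasing, the left side is the gradient of a convex function of $t$. For large $M$ and $n$, with probability as close to one as we wish, this gradient points outward everywhere on the sphere $|t|=M$. The minimum over the ball is then interior, and it gives a root.

Take $\lambda_n$ to be a root nearest $\lambda_*$. Then $\sqrt n(\lambda_n-\lambda_*)=O_P(1)$, and the display shows that it equals $-J^{-1}B_n+o_P(1)$. Expanding $B_n$ in $\tau_n$ by Lemma~\ref{lem:taylor} gives asymptotic linearity. The last assertion follows from $F(0)=1$ and $E(R/\pi\mid V)=1$.
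\end{proof}

\subsection{The counterexamples}\label{sec:check}

In Section~\ref{sec:examples}, every function and derivative involved is bounded near $\theta_*$ by $C\exp(C|\varepsilon|)$ for some constant $C$. This gives (C2) and all the moment conditions. Lemma~\ref{lem:multiplier} applies with $\tau_n=\bar R$, which establishes (C1) in Example~\ref{ex:bias}.

In Examples~\ref{ex:correct}--\ref{ex:scale}, $\lambda_*=0$, and the fitted propensities are weighted proportions. The coefficients of $g_n$ and $Q_n$ are therefore smooth functions of $\Pn(Rw_nZZ^\top)$ and $\Pn(Rw_nZY)$. By Lemma~\ref{lem:taylor} and the central limit theorem, these averages are within $O_P(n^{-1/2})$ of $E(ZZ^\top)$ and $E(ZY)=0$. So (C1) holds, with the limits stated in the examples.

\end{document}
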